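\documentclass[12pt]{article}
\usepackage{mathpazo}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}
\allowdisplaybreaks

\title{\textsf{On the boundedness of the sequences generated by minibatch AdaGrad, Adam, and adaptive dual averaging}}
\author{Claude}
\date{Autonomous unpublished manuscript}

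\begin{document}
\maketitle

\begin{abstract}
Analyses of adaptive gradient methods often assume that the iterates are bounded. Bauschke and Tung verified this for stochastic gradient descent with suitable scalar stepsizes on smooth coercive convex losses, whatever the order of the batches. We study coordinatewise stepsizes. For a suitable order and a distant starting point, AdaGrad blows up on six strongly convex quadratics in $\R^3$ with a common minimizer; in the plane, smooth convex losses with a common minimizer admit no such example. Adam, with $\beta_1^2<\beta_2$ and nonincreasing nonsummable stepsizes, blows up on a well-conditioned consistent least squares problem of sufficiently large dimension. From suitable distant starting points, this happens under random sampling with probability close to one. In contrast, we prove that the dual averaging form of AdaGrad is bounded in every dimension, for every stepsize and every order, even without a common minimizer. This holds for smooth coercive convex losses, and for convex losses that satisfy a sign condition at infinity, such as least squares, hinge losses, and squared distances to polyhedra.
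\end{abstract}

\section{Introduction}

Throughout, $X=\R^d$ carries the standard inner product $\innp{\cdot,\cdot}$ and norm $\norm{\cdot}$. We consider the finite sum problem
\begin{equation*}
\min_{x\in X} f(x):=\frac1N\sum_{i=1}^N f_i(x),
\end{equation*}
with convex losses $f_i:X\to\R$. A \emph{batch} is a set $B\subseteq\{1,\dots,N\}$ of a fixed size $b$, and $f_B:=\frac1b\sum_{i\in B}f_i$. A \emph{sampling} is any sequence $(B_k)_{k\in\N}$ of batches; under \emph{random sampling}, the batches are independent and uniform. At the iterate $x_k$, the algorithm receives $g_k\in\partial f_{B_k}(x_k)$.

Bauschke and Tung \cite{BT} asked when stochastic gradient descent (SGD), $x_{k+1}:=x_k-\gamma_kg_k$, is bounded for every sampling. They distinguished three cases:
\begin{enumerate}[label=(C\arabic*)]
\item\label{C1} Some $f_B$ has no minimizer.
\item\label{C2} Every $f_B$ has a minimizer, and each of its lower level sets is bounded once the minimizers are deleted. This holds if every $f_B$ is coercive.
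\item\label{C3} Neither of the above holds.
\end{enumerate}
They showed that SGD can blow up in cases \ref{C1} and \ref{C3}, and they proved the following.

\begin{fact}[{\cite[Corollaries 3.9 and 3.10]{BT}}]\label{f:BT}
Suppose that each $f_i$ is $L$-smooth and bounded below, that \ref{C2} holds, and that no $g_k$ vanishes. Then SGD is bounded if $\sup_k\gamma_k<1/L$. The same is true for the decreasing stochastic Polyak stepsize with initial parameter $\lambda_0<2$.
\end{fact}

Their positive example in case \ref{C3} consists of squared distances to polyhedra. It rests on Meshulam's theorem \cite{Meshulam} that relaxed projections onto finitely many affine subspaces stay bounded in any order; see \cite{BT2,BT3,ReemCensor} for extensions. All these results concern one fixed metric.

The most widely used adaptive methods change the metric at every step. In what follows, products, quotients, roots, absolute values and inequalities of vectors are taken coordinatewise, and $\one:=(1,\dots,1)$. Given $\gamma,\varepsilon>0$, define weights by
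\begin{equation}\label{weights}
w_0:=\varepsilon\one,\qquad w_{k+1}:=\sqrt{w_k^2+g_k^2}.
\end{equation}
The usual form of \emph{AdaGrad} \cite{DHS,McMahanStreeter} is
\begin{equation}\label{AG}\tag{AdaGrad}
x_{k+1}:=x_k-\gamma\,\frac{g_k}{w_{k+1}}.
\end{equation}
Duchi, Hazan, and Singer \cite{DHS} also proposed a \emph{dual averaging} form,
\begin{equation}\label{DA}\tag{DA}
x_{k+1}:=x_0-\gamma\,\frac{g_0+\dots+g_k}{w_{k+1}}.
\end{equation}
Finally, let $0\le\beta_1<1$ and $0<\beta_2<1$. For a sequence $a=(a_l)_{l\in\N}$ of numbers or vectors, set
\begin{equation*}
M_k(a):=\frac{\sum_{l=0}^k\beta_1^{k-l}a_l}{\sum_{l=0}^k\beta_1^l},\qquad
V_k(a):=\bigg(\frac{\sum_{l=0}^k\beta_2^{k-l}a_l^2}{\sum_{l=0}^k\beta_2^l}\bigg)^{1/2},\qquad
U_k(a):=\frac{M_k(a)}{V_k(a)+\varepsilon}.
\end{equation*}
With $g:=(g_l)_{l\in\N}$ and stepsizes $\gamma_k>0$, \emph{Adam} \cite{KingmaBa} is
\begin{equation}\label{Adam}\tag{Adam}
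x_{k+1}:=x_k-\gamma_kU_k(g).
\end{equation}

Boundedness plays the same role here as it does for the Polyak stepsize. The regret bound for \eqref{AG} in \cite[Theorem 5]{DHS} contains the factor $\max_k\norm{x_k-x^*}_\infty^2$. Bounded iterates are a hypothesis of \cite[Theorem 4.1]{KingmaBa}, and they are assumed in \cite{Vaswani} even when the losses have a common minimizer. Boundedness is known for full batch AdaGrad on smooth convex functions with a minimizer \cite{TraorePauwels}, and for Adam on a class of simple quadratic problems \cite{DGJR}.

There are also negative results. Orabona and P\'al \cite{OrabonaPal} used linear losses to show that adaptive mirror descent can be much worse than dual averaging on unbounded domains; see also \cite{Fang}. Reddi, Kale, and Kumar \cite{Reddi} showed, again with linear losses, that Adam need not converge to a minimizer. The example in \cite{Zhang}, in which Adam escapes to infinity, has nonconvex summands. In these examples some losses are unbounded below, so they do not tell us what happens in the setting of Fact~\ref{f:BT}.

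Our results are the following.
\begin{itemize}
\item Fact~\ref{f:BT} fails for \eqref{AG}. For six strongly convex quadratics in $\R^3$, all minimized at $0$, and every sufficiently distant starting point, some sampling gives $\norm{x_k}\ge c\gamma\sqrt k$ (Theorem~\ref{t:ada}). Among smooth convex losses with a common minimizer, dimension three is the smallest possible (Proposition~\ref{p:plane}).
\item For \eqref{Adam}, the failure does not need an adversarial order. Given $b$ and $\beta_1^2<\beta_2$, we exhibit a consistent least squares problem of large dimension, with condition number below $2$, on which Adam blows up from suitable distant starting points for nonincreasing nonsummable stepsizes. This happens surely under reshuffling, and with probability close to one under random sampling (Theorem~\ref{t:adam} and Corollary~\ref{c:adam}).
\item The form \eqref{DA} is bounded for every $\gamma$ and every sampling. We prove this for smooth losses in case \ref{C2} (Theorem~\ref{t:C2}), and for the class of \emph{retractive} losses, which includes inconsistent least squares and the polyhedral example of case \ref{C3} (Theorem~\ref{t:main}). For retractive losses, one bound serves all nondecreasing weights with $w_{k+1}\ge|g_k|$, however they are chosen.
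\end{itemize}

Theorem~\ref{t:main} is a result of Meshulam's type for a metric that changes adaptively and may become arbitrarily ill-conditioned. For constant weights, it contains the perceptron boundedness theorem \cite{BlockLevin}. Its independence of the weights is analogous to Stewart's bound for a single scaled projection \cite{Stewart}. The proof tests the steps against one fixed vector that approximates the direction of the iterates. This device was suggested by work on the persistence of reaction networks \cite{Craciun,OpenAI}.

Section~\ref{s:prelim} collects elementary estimates and introduces retractive functions. Sections~\ref{s:ada} and~\ref{s:adam} treat AdaGrad and Adam. Sections~\ref{s:C2} and~\ref{s:C3} treat dual averaging, and Section~\ref{s:open} describes what remains open.

We follow \cite{BC} for convex analysis. We write $x=(\xi_1,\dots,\xi_d)$ for a generic point, $x_{k,j}$ for the $j$th coordinate of $x_k$, and $\Delta a_k:=a_{k+1}-a_k$.

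\section{Preliminary results}\label{s:prelim}

A function is \emph{$L$-smooth} if it is differentiable and its gradient is $L$-Lipschitz.

\begin{fact}[{\cite[Corollary 18.17 and Proposition 14.16]{BC}}]\label{f:convex}
Let $h:X\to\R$ be convex.
\begin{enumerate}[(i)]
\item If $h$ is $L$-smooth and $x^*$ minimizes $h$, then $\innp{\nabla h(x),x-x^*}\ge\norm{\nabla h(x)}^2/L$ for all $x\in X$.
\item If $h$ is coercive, then there are $c,C>0$ such that $h\ge c\norm{\cdot}-C$.
\end{enumerate}
\end{fact}

\begin{lemma}\label{l:inc}
The iterates of \eqref{AG} satisfy $|\Delta x_k|\le\gamma\one$ and
\begin{equation}\label{inc}
\tfrac12|g_k|\,|\Delta x_k|\le\gamma\,\Delta w_k\le|g_k|\,|\Delta x_k|.
\end{equation}
\end{lemma}

\begin{proof}
Use $|g_k|\le w_{k+1}$ and $\Delta w_k=g_k^2/(w_k+w_{k+1})$.
\end{proof}

The next estimate is well known.

\begin{lemma}\label{l:K}
If $\beta_1^2<\beta_2$, then $|U_k(a)|\le K:=\big((1-\beta_2)(1-\beta_1^2/\beta_2)\big)^{-1/2}$ for every real sequence $a$.
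\end{lemma}

\begin{proof}
By Cauchy--Schwarz, $M_k(a)^2\le\sum_{l\le k}(\beta_1^2/\beta_2)^{k-l}\cdot\sum_{l\le k}\beta_2^{k-l}a_l^2\le K^2V_k(a)^2$.
\end{proof}

The following notion is a subgradient counterpart of the retractive directions of Bertsekas and Tseng \cite{BertsekasTseng}, from whom we take the name.

\begin{definition}\label{d:ret}
A convex function $h:X\to\R$ is {\rm retractive} if, whenever $\norm{y_m}\to\infty$, $y_m/\norm{y_m}\to r$ and $v_m\in\partial h(y_m)$, we have $\innp{v_m,r}\ge0$ for all large $m$.
\end{definition}

\begin{lemma}\label{l:ret}
Sums and positive multiples of retractive functions are retractive. Each of the following convex functions $h:X\to\R$ is retractive:
\begin{enumerate}[(i)]
\item $h=\ell(\innp{a,\cdot})$, where $a\in X$ and $\ell:\R\to\R$ is convex and has a minimizer;
\item $h$ is bounded below and piecewise linear-quadratic, i.e., $X$ is a finite union of polyhedra on each of which $h$ is a polynomial of degree at most two;
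\item $h$ is smooth and strongly convex, or $h$ is Lipschitz and coercive.
\end{enumerate}
\end{lemma}

\begin{proof}
The first assertion follows from the sum rule. Let $y_m,v_m,r$ be as in Definition~\ref{d:ret}.

(i): Write $v_m=t_ma$ with $t_m\in\partial\ell(\innp{a,y_m})$. If $\innp{a,r}>0$, then $\innp{a,y_m}$ eventually exceeds a minimizer of $\ell$, and so $t_m\ge0$. The case $\innp{a,r}<0$ is symmetric, and the case $\innp{a,r}=0$ is trivial.

(ii): We may assume that all $y_m$ lie in one polyhedron $P$, on which $h$ agrees with a polynomial $q$ with constant Hessian $Q$. For each inequality $\innp{a,\cdot}\le\alpha$ defining $P$, either $\innp{a,r}=0$, or $\innp{a,r}<0$ and $\innp{a,y_m}\to-\infty$. Thus, for large $m$, we have $y_m+tr\in P$ for all $t\ge-1$, and hence $\innp{v_m,r}=\innp{\nabla q(y_m),r}$. If $\innp{r,Qr}>0$, this tends to $+\infty$. Otherwise, the convex function $t\mapsto h(y_m+tr)$ is affine on $[-1,\infty)$. It is bounded below, so its slope $\innp{v_m,r}$ is nonnegative.

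(iii): We have $\innp{v_m,y_m}\ge h(y_m)-h(0)$. In the first case, $h$ grows at least quadratically and $\norm{v_m}=O(\norm{y_m})$. In the second, $h$ grows at least linearly and $\norm{v_m}=O(1)$. Either way, $\innp{v_m,y_m}\ge c\norm{v_m}\norm{y_m}$ for some $c>0$ and all large $m$. Therefore $\innp{v_m,r}\ge(c-o(1))\norm{v_m}$.
\end{proof}

\begin{remark}\label{r:examples}
Item (i) covers linear prediction with the squared, absolute, Huber, quantile, hinge, and squared hinge losses. Item (ii) covers $\frac12d_C^2$, where $d_C$ is the distance to a nonempty polyhedron $C$, because the projector onto $C$ is piecewise affine. It also covers all the losses in Sections~\ref{s:ada} and~\ref{s:adam} on which blow-up occurs.
\end{remark}

\section{Main results}

\subsection{AdaGrad}\label{s:ada}

Let $X=\R^3$, $\lambda:=400$, $\sigma:=\lambda^{-7}$, and $0\le\tau\le\sigma/2$. For $j=1,2,3$, with $\xi_4:=\xi_1$, define
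\begin{equation}\label{six}
f_j(x):=\frac12\xi_j^2+\frac\tau2\norm{x}^2,\qquad
f_{3+j}(x):=\frac\sigma2(8\lambda\xi_j-\xi_{j+1})^2+\frac\tau2\norm{x}^2.
\end{equation}
All six losses are minimized at $0$. For $\tau=0$ they form a consistent least squares problem. For $\tau>0$ they are strongly convex, so \ref{C2} holds. We have not optimized the constants.

\begin{theorem}\label{t:ada}
There is an absolute constant $c>0$ with the following property. Consider the losses \eqref{six} with $b=1$. Let $\gamma,\varepsilon>0$ and $\norm{x_0}_\infty\ge\max\{8\gamma,\lambda^2\sqrt{\gamma\varepsilon}\}$. Then there is a sampling for which \eqref{AG} satisfies
\begin{equation*}
(\forall k\in\N)\quad\norm{x_k}\ge c\gamma\sqrt k.
\end{equation*}
\end{theorem}

\begin{proof}
We first make the weight of the largest coordinate large, so that this coordinate becomes hard to move. We then use it to pull the next coordinate much farther out, and repeat.

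Dividing $x_k$, $w_k$ and $\varepsilon$ by $\gamma$, we may assume that $\gamma=1$. In this proof, $\xi_j$, $\omega_j$ and $\pi_j$ denote the $j$th coordinates of the current iterate, weight and gradient. We say that the state has \emph{scale} $s\ge8$ if, after a cyclic relabeling of the coordinates,
\begin{equation}\label{scale}
s\le\xi_1\le2s,\quad|\xi_2|,|\xi_3|\le s,\quad
\omega_1\le s^2,\quad\omega_2\le9\lambda^{-4}s^2,\quad\omega_3\le8\lambda^{-2}s^2.
\end{equation}
The losses are even, so we may replace $x_0$ by $-x_0$. Hence we may assume that the initial state has scale $\norm{x_0}_\infty$. We show how to pass from scale $s$ to scale $\lambda s$.

Call coordinate $j$ \emph{idle} if it enters the sampled loss only through $\frac\tau2\norm{x}^2$. An idle coordinate takes a step of length at most $1$ in the direction of $0$, so the bound $|\xi_j|\le s$ persists. Steps that leave $\omega_j<\tau$ raise $\omega_j$ by at most $\tau$ in total. In any other idle step, $\xi_j$ is multiplied by a number in $[0,1]$, so by \eqref{inc} the increase of $\omega_j$ is at most $\tau$ times the decrease of $\xi_j^2$. Consequently, a run of idle steps starting from $|\xi_j|\le s$ raises $\omega_j$ by at most $2\tau s^2$.

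\emph{Phase 1.} Sample $f_1$ as long as $\xi_1>s/2$. Coordinates $2$ and $3$ are idle, and $s/2\le\pi_1\le3s$. The total decrease of $\xi_1$ is at most $2s$, so \eqref{inc} gives $\omega_1\le7s^2$ throughout. Each step thus lowers $\xi_1$ by at least $1/(14s)$, and the phase ends after $O(s^2)$ steps. By then $\xi_1$ has decreased by at least $s/2$. Using \eqref{inc} again, we obtain
\begin{equation}\label{phase1}
s/2-1\le\xi_1\le s/2,\qquad s^2/8\le\omega_1\le7s^2.
\end{equation}

\emph{Phase 2.} Sample $f_4$ as long as $\xi_2<\lambda s$. Coordinate $3$ is still idle. We claim that $s/4\le\xi_1\le s/2$ and $\xi_2\ge-s$ throughout this phase. Suppose that this holds before each of the steps taken so far. In those steps, $\lambda s\le8\lambda\xi_1-\xi_2\le5\lambda s$, and hence
\begin{equation}\label{grads}
0<\pi_1\le41\sigma\lambda^2s,\qquad\tfrac12\sigma\lambda s\le-\pi_2\le6\sigma\lambda s.
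\end{equation}
Thus $\xi_1$ decreases, while $\xi_2$ increases by at most $\lambda s+s+1\le2\lambda s$ in total. By \eqref{inc},
\begin{equation}\label{om2}
\omega_2\le\big(9\lambda^{-4}+2\tau+12\sigma\lambda^2\big)s^2\le10\lambda^{-4}s^2.
\end{equation}
Combining \eqref{phase1}, \eqref{grads} and \eqref{om2}, we see that each step satisfies
\begin{equation*}
\frac{|\Delta\xi_1|}{\Delta\xi_2}=\frac{\pi_1}{|\pi_2|}\cdot\frac{\omega_2}{\omega_1}\le82\lambda\cdot80\lambda^{-4},
\end{equation*}
where the weights are the updated ones. The total decrease of $\xi_1$ is therefore at most $13120\lambda^{-2}s\le s/8$. This gives $\xi_1\ge3s/8-1\ge s/4$, and the claim follows by induction.

By \eqref{grads} and \eqref{om2}, each step raises $\xi_2$ by at least $\sigma\lambda^5/(20s)$. So this phase also ends after $O(s^2)$ steps. At its end, $\lambda s\le\xi_2\le\lambda s+1$ and $|\xi_1|,|\xi_3|\le s$, while
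\begin{equation*}
\omega_2\le s^2,\qquad
\omega_3\le(8\lambda^{-2}+2\tau)s^2\le9\lambda^{-2}s^2,\qquad
\omega_1\le7s^2+\tfrac{41}8\sigma\lambda^2s^2\le8s^2.
\end{equation*}
This is \eqref{scale} at scale $\lambda s$, with the coordinates in the order $2,3,1$.

We repeat the two phases indefinitely. The scales grow geometrically, so every index $k$ in the stage of scale $s$ satisfies $k=O(s^2)$, with an absolute constant. During that stage, $\norm{x_k}\ge s/4$.
\end{proof}

\begin{remark}
Theorem~\ref{t:ada} yields examples for every batch size, by repeating each loss $b$ times, and in every dimension $d\ge3$, by adding idle coordinates. Under random sampling, each finite initial segment of the sampling above has positive probability. Hence there is no constant $M$ such that $\sup_k\norm{x_k}\le M$ almost surely.
\end{remark}

\begin{remark}
Up to a logarithm, \eqref{AG} cannot escape faster on smooth losses. Indeed, Cauchy--Schwarz gives
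\begin{equation*}
|x_{k,j}-x_{0,j}|^2\le\gamma^2k\sum_{l<k}\frac{g_{l,j}^2}{w_{l+1,j}^2}\le2\gamma^2k\ln\frac{w_{k,j}}{\varepsilon},
\end{equation*}
and $w_k$ grows at most polynomially because $\norm{x_k}=O(k)$.
\end{remark}

The third dimension is essential.

\begin{proposition}\label{p:plane}
Suppose that $d\le2$ and that the $f_i$ are convex, $L$-smooth, and have a common minimizer. Let $\gamma,\varepsilon>0$ and $x_0\in X$. Then the iterates of \eqref{AG} are bounded by a constant that does not depend on the sampling.
\end{proposition}

\begin{proof}
We may assume that $d=2$ and that the common minimizer is $0$. Below, $C$ denotes constants independent of the sampling. Put $E_k:=\innp{x_k,w_kx_k}$ and $P_k:=w_{k,1}w_{k,2}$. Since $w_{k+1}\le(P_{k+1}/P_k)w_k$, Fact~\ref{f:convex}(i) yields
\begin{equation*}
E_{k+1}=\innp{x_k,w_{k+1}x_k}-2\gamma\innp{g_k,x_k}+\gamma^2\sum_j\frac{g_{k,j}^2}{w_{k+1,j}}
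\le\frac{P_{k+1}}{P_k}E_k-\frac\gamma L\norm{g_k}^2+e_k,
\end{equation*}
where $e_k$ is the sum of those terms $\gamma^2g_{k,j}^2/w_{k+1,j}$ for which $w_{k+1,j}<\gamma L$. Each such term is at most $2\gamma^2\Delta w_{k,j}$, so $\sum_ke_k\le4\gamma^3L$. Dividing by $P_{k+1}\ge\varepsilon^2$ and summing, we get, for all $n$,
\begin{equation}\label{plane}
\frac{\norm{x_n}^2}{\norm{w_n}}+\frac\gamma L\sum_{k<n}\frac{\norm{g_k}^2}{\norm{w_{k+1}}^2}
\le\frac{E_n}{P_n}+\frac\gamma L\sum_{k<n}\frac{\norm{g_k}^2}{P_{k+1}}\le C.
\end{equation}
In particular, $\norm{g_k}^2\le L^2\norm{x_k}^2\le C\norm{w_k}$. As $\norm{w_k}\ge\varepsilon$, this implies $\norm{w_{k+1}}\le C\norm{w_k}$. Therefore
\begin{equation*}
\ln\frac{\norm{w_n}^2}{\norm{w_0}^2}\le\sum_{k<n}\frac{\norm{g_k}^2}{\norm{w_k}^2}\le C\sum_{k<n}\frac{\norm{g_k}^2}{\norm{w_{k+1}}^2}\le C.
\end{equation*}
So the weights are bounded, and \eqref{plane} bounds the iterates.
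\end{proof}

\subsection{Adam}\label{s:adam}

Let $N=d$ and $0\le\tau\le d^{-2}$, and define
\begin{equation}\label{ls}
f_i(x):=\frac12\rho_i(x)^2+\frac\tau2\norm{x}^2,\qquad\text{where}\quad\rho_i(x):=\xi_i-\frac1{4d}\sum_{j=1}^d\xi_j.
\end{equation}
Again, all losses are minimized at $0$, and they are strongly convex if $\tau>0$. The Hessian of $f$ has condition number at most $16/9$.

Near the ray through $\one$, each coordinate receives a rare large gradient that pushes it inward and frequent small gradients that push it outward. That Adam undervalues rare large gradients is the observation of \cite{Reddi}. The point of \eqref{ls} is that this pattern occurs in all coordinates at once, and at every distance, although the losses share a minimizer.

We call a sampling \emph{$\nu$-balanced}, where $\nu\ge0$, if
\begin{equation*}
(\forall j\in\{1,\dots,d\})(\forall k\in\N)\quad\#\{l<k\mid j\in B_l\}\le2bk/d+\nu.
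\end{equation*}

\begin{theorem}\label{t:adam}
Let $b\ge1$ and $\beta_1^2<\beta_2$. There is $d_0=d_0(b,\beta_1,\beta_2)$ such that the following holds for the losses \eqref{ls} whenever $d\ge d_0$. Let $(\gamma_k)_{k\in\N}$ be nonincreasing, let the sampling be $\nu$-balanced, and suppose that
\begin{equation*}
s\ge d\max\{6\varepsilon,\nu\gamma_0\}\quad\text{and}\quad\norm{x_0-s\one}_\infty\le s/8.
\end{equation*}
Then \eqref{Adam} satisfies
\begin{equation*}
(\forall k\in\N)\quad x_k\ge\frac34\Big(s+\frac{1-\beta_1}5\sum_{l<k}\gamma_l\Big)\one.
\end{equation*}
\end{theorem}

\begin{proof}
Let $K$ be as in Lemma~\ref{l:K}, and put $c:=(1-\beta_1)/5$ and $\Gamma_k:=\sum_{l<k}\gamma_l$. Let $T:=\lceil4\ln d/\ln(1/\beta_2)\rceil$, so that $\beta_1^T\le\beta_2^{T/2}\le d^{-2}$. Set $\zeta:=40(K+1)/(d\sqrt{1-\beta_2})$. We choose $d_0>b$ so that $d\ge d_0$ implies
\begin{equation}\label{dlarge}
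\zeta+4KbT/d\le c/4\quad\text{and}\quad16KT\le d.
\end{equation}
Write $g_{l,j}=-h_l+e_{l,j}$, where
\begin{equation*}
h_l:=\frac1{4db}\sum_{i\in B_l}\rho_i(x_l),\qquad e_{l,j}:=\frac{\chi_{l,j}}b\rho_j(x_l)+\tau x_{l,j},
\end{equation*}
and $\chi_{l,j}$ is $1$ if $j\in B_l$ and $0$ otherwise. We compare each coordinate with the scalar sequence $y_0:=s$, $y_{l+1}:=y_l+\gamma_lU_l(h)$. It suffices to prove by induction that
\begin{equation}\label{ind}
y_0\le\dots\le y_k,\qquad y_k\ge s+c\Gamma_k,\qquad\norm{x_k-y_k\one}_\infty\le y_k/4.
\end{equation}
This is clear for $k=0$. Assume it for all indices up to $k$. For $l\le k$, we then have $\frac7{16}y_l\le\rho_i(x_l)\le\frac{17}{16}y_l$, and so
\begin{equation*}
\frac{y_l}{10d}\le h_l\le\frac{y_l}{3d},\qquad|e_{l,j}|\le2y_k(\chi_{l,j}+\tau).
\end{equation*}
Keeping only the last term of each average for the lower bounds, and using $\varepsilon\le y_k/(6d)$, we obtain
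\begin{equation}\label{MV}
M_k(h)\ge\frac{(1-\beta_1)y_k}{10d},\qquad\frac{\sqrt{1-\beta_2}\,y_k}{10d}\le V_k(h)+\varepsilon\le\frac{y_k}{2d}.
\end{equation}
Hence $U_k(h)\ge c$, which gives the first two parts of \eqref{ind} for $k+1$.

Now fix $j$, and write $a:=(g_{l,j})_l$ and $e:=(e_{l,j})_l$. Call the index $k$ \emph{quiet} if $j\notin B_l$ whenever $k-T<l\le k$. The indices $l\le k-T$ have total weight at most $\beta_1^T$ in $M_k$, and at most $\beta_2^T$ in $V_k^2$. So if $k$ is quiet, both $|M_k(e)|$ and $V_k(e)$ are at most $4y_k/d^2$. Since $M_k$ is linear and $V_k$ is a seminorm, \eqref{MV} then gives
\begin{equation*}
|U_k(a)+U_k(h)|=\frac{\big|U_k(a)\big(V_k(h)-V_k(a)\big)+M_k(e)\big|}{V_k(h)+\varepsilon}
\le\frac{4(K+1)y_k/d^2}{V_k(h)+\varepsilon}\le\zeta.
\end{equation*}
The same estimate holds at all earlier quiet indices. At the other indices, the left side is at most $2K$.

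For every $n$, at most $T(2bn/d+\nu)$ of the first $n$ indices are not quiet. As the stepsizes are nonincreasing, summation by parts shows that the sum of $\gamma_l$ over the non-quiet $l\le k$ is at most $(2bT/d)\Gamma_{k+1}+T\nu\gamma_0$. By \eqref{dlarge},
\begin{equation*}
|x_{k+1,j}-y_{k+1}|\le\frac s8+\Big(\zeta+\frac{4KbT}d\Big)\Gamma_{k+1}+2KT\nu\gamma_0
\le\frac{s+c\Gamma_{k+1}}4\le\frac{y_{k+1}}4.\qedhere
\end{equation*}
\end{proof}

\begin{corollary}\label{c:adam}
Consider \eqref{Adam} on the losses \eqref{ls}, with $\beta_1^2<\beta_2$, $d\ge d_0$, nonincreasing stepsizes such that $\sum_k\gamma_k=\infty$, and $x_0=s\one$.
\begin{enumerate}[(i)]
\item Suppose that $b$ divides $d$ and that each epoch of $d/b$ batches uses every loss once, in any order. If $s\ge d\max\{6\varepsilon,\gamma_0\}$, then $\norm{x_k}\to\infty$.
\item Under random sampling, the probability that $\norm{x_k}\to\infty$ tends to $1$ as $s\to\infty$.
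\end{enumerate}
\end{corollary}

\begin{proof}
In (i), the sampling is $1$-balanced. In (ii), the strong law of large numbers shows that the sampling is $\nu$-balanced for an almost surely finite random variable $\nu$, which does not depend on $s$. Now apply Theorem~\ref{t:adam}.
\end{proof}

\begin{remark}
The dimension is chosen after $\beta_1$ and $\beta_2$. There is thus no conflict with the convergence results of \cite{Zhang,Zhang2}, in which $\beta_2$ is chosen after the problem.
\end{remark}

\subsection{Dual averaging: Case \texorpdfstring{\ref{C2}}{(C2)}}\label{s:C2}

The update \eqref{DA} can be rewritten as
\begin{equation*}
x_{k+1}=x_k-\gamma\frac{g_k}{w_{k+1}}-\Big(\one-\frac{w_k}{w_{k+1}}\Big)(x_k-x_0);
\end{equation*}
compare the stabilization of \cite{Fang}. A coordinate whose weight grows is thus pulled back toward its initial value, which obstructs Phase~1 above.

The update makes sense for other weights than \eqref{weights}. We call weights \emph{admissible} if they have positive coordinates and
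\begin{equation}\label{W}
(\forall k\in\N)\quad w_k\le w_{k+1}\quad\text{and}\quad|g_k|\le w_{k+1}.
\end{equation}
They may depend on the run in any way. The weights \eqref{weights} are admissible, and so are $w_{k+1}=\varepsilon\one+(\sum_{l\le k}g_l^2)^{1/2}$ and $w_{k+1}=\max\{w_k,|g_k|\}$, starting from $w_0=\varepsilon\one$.

We shall bound the coordinates in decreasing order of weight. Since this order changes with time, we need some notation. Consider a finite run of \eqref{DA} with admissible weights. Put
\begin{equation*}
z_k:=x_k-x_0,\qquad\theta_k:=w_kz_k,\qquad\text{so that}\quad\Delta\theta_k=-\gamma g_k.
\end{equation*}
The \emph{rank} of coordinate $j$ at time $k$ is $1+\#\{i\mid w_{k,i}>w_{k,j}\}$. Let $R_0:=0$. For $1\le p\le d$, let $R_p$ be the maximum of $|z_{k,j}|$ over all pairs $(k,j)$ of rank at most $p$. Thus $R_d=\max_k\norm{z_k}_\infty$.

\begin{lemma}\label{l:rank}
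Let $1\le p\le d$, let the pair $(n,j)$ of rank at most $p$ attain $R_p$, and put $\omega:=w_{n,j}$. For $k\le n$, define
\begin{equation*}
J_k:=\{i\mid w_{k,i}\le\omega\},\qquad E_k:=\frac12\sum_{i\in J_k}w_{k,i}z_{k,i}^2=\frac12\sum_{i\in J_k}\frac{\theta_{k,i}^2}{w_{k,i}}.
\end{equation*}
Then $J_0\supseteq\dots\supseteq J_n\ni j$, $E_0=0$, and $E_n\ge\omega R_p^2/2$. Moreover, $|z_{k,i}|\le R_{p-1}$ whenever $i\notin J_k$.
\end{lemma}

\begin{proof}
Only the last assertion needs an argument. The complement of $J_k$ lies in that of $J_n$, which has at most $p-1$ elements. It contains $i$ and all coordinates of larger weight at time $k$. Hence $i$ has rank at most $p-1$ at time $k$.
\end{proof}

\begin{theorem}\label{t:C2}
Suppose that the $f_i$ are convex and $L$-smooth, and that \ref{C2} holds. Let $\gamma,\varepsilon>0$ and $x_0\in X$. Then the iterates of \eqref{DA} with the weights \eqref{weights} are bounded by a constant that does not depend on the sampling.
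\end{theorem}

\begin{proof}
If $d=1$, every $f_B$ is retractive by Lemma~\ref{l:ret}(i), and Theorem~\ref{t:main} below applies. So let $d\ge2$. Then each nonconstant $f_B$ is coercive. Indeed, a lower level set above the minimum is a proper closed convex subset of $X$, and its boundary is bounded by \ref{C2}. Since the exterior of a large ball is connected, the level set is bounded.

After a translation, $x_0=0$. Fix a finite run and put $\rho:=3+R_d$. Below, $C$ denotes constants independent of the sampling and of the length of the run. Fix $p$, and use the notation of Lemma~\ref{l:rank}. By \eqref{W} and the triangle inequality, every step $k<n$ satisfies
\begin{equation}\label{any}
\sqrt{E_{k+1}}\le\sqrt{E_k}+\gamma\sqrt{d\omega}.
\end{equation}

Call the step \emph{exceptional} if $J_{k+1}\ne J_k$ or if $|g_{k,i}|>w_{k,i}$ for some $i$. In the latter case, $w_{k+1,i}\ge\sqrt2\,w_{k,i}$ and $\varepsilon\le w_{k,i}\le\norm{g_k}\le C\rho$. Hence there are at most $C\ln\rho$ exceptional steps. Every other step has $g_k^2/w_k\le3\Delta w_k$, and therefore
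\begin{equation}\label{regular}
E_{k+1}\le\frac12\sum_{i\in J_k}\frac{(\theta_{k,i}-\gamma g_{k,i})^2}{w_{k,i}}
\le E_k-\gamma\innp{g_k,x_k-u_k}+2\gamma^2\sum_{i\in J_k}\Delta w_{k,i}.
\end{equation}
Here $u_k$ is obtained from $x_k$ by setting the coordinates in $J_k$ to zero, so $\norm{u_k}_\infty\le R_{p-1}$.

Suppose that $\innp{g_k,x_k-u_k}<0$. Then $f_{B_k}$ is not constant, and convexity and smoothness give $f_{B_k}(x_k)<f_{B_k}(u_k)\le C(1+R_{p-1})^2$. By Fact~\ref{f:convex}(ii), $\norm{x_k}\le C(1+R_{p-1})^2$. With \eqref{any}, this gives $\sqrt{E_{k+1}}\le C(1+R_{p-1})^2\sqrt\omega$.

Now start after the last step of this kind, or at time $0$ if there is none. By \eqref{regular}, each subsequent run of non-exceptional steps raises $E_k$ by at most $2\gamma^2d\omega$. Together with \eqref{any} and Lemma~\ref{l:rank}, this yields
\begin{equation*}
R_p\le\sqrt{2E_n/\omega}\le C\big((1+R_{p-1})^2+\ln\rho\big).
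\end{equation*}
Induction on $p$ gives $\rho\le C(\ln\rho)^{2^d}$, which bounds $\rho$.
\end{proof}

\subsection{Dual averaging: Retractive losses and Case \texorpdfstring{\ref{C3}}{(C3)}}\label{s:C3}

In case \ref{C3}, the inner product in \eqref{regular} may be negative at arbitrarily distant points. This already happens for two parallel hyperplanes. Retractivity gives us a sign only against a \emph{fixed} vector $r$. The next proposition produces such a vector.

Let $J$ be a finite set, possibly empty, and let $\delta>0$. A \emph{$\delta$-path} on $J$ is a finite sequence $(z_k,w_k,c_k)_{0\le k\le n}$ in $[-1,1]^J\times\R_{++}^J\times\R$ such that, with $\theta_k:=w_kz_k$,
\begin{equation*}
w_k\le w_{k+1}\quad\text{and}\quad|\Delta\theta_k|\le\delta w_{k+1}.
\end{equation*}
Its \emph{level} is $\Psi_k:=c_k+\frac12\innp{z_k,w_kz_k}$. The scalar $c_k$ will record the contribution of coordinates that have been eliminated. For every $r\in\R^J$, we have
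\begin{equation}\label{id}
c_k+\innp{r,\theta_k}-\tfrac12\innp{r,w_kr}=\Psi_k-\tfrac12\innp{z_k-r,w_k(z_k-r)}.
\end{equation}
Applying this with $r=z_{k+1}$ at the times $k$ and $k+1$, we obtain
\begin{equation}\label{level}
\Delta\Psi_k\le\Delta c_k+\innp{z_{k+1},\Delta\theta_k}\le\Delta c_k+\delta\norm{w_{k+1}}_1.
\end{equation}

\begin{proposition}\label{p:path}
Let $\eta>0$ and $\delta_m\to0$. For each $m\in\N$, let a $\delta_m$-path on $J$ be given that satisfies
\begin{equation*}
\Psi_n-\Psi_0>\eta\norm{w_n}_1.
\end{equation*}
Then, after passing to a subsequence, there are a vector $r\in[-1,1]^J$, independent of $m$, and an index $k=k(m)<n$ in the $m$th path such that
\begin{equation*}
z_k\to r\ \text{ as }m\to\infty,\qquad\text{and}\qquad\Delta c_k+\innp{r,\Delta\theta_k}>0\ \text{ for every }m.
\end{equation*}
\end{proposition}

\begin{proof}
We suppress the index $m$ and pass to subsequences without further mention. We are also free to restrict a path to an interval of times, and to divide its $w_k$ and $c_k$ by a common positive number.

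We use induction on $q:=|J|$. If $q=0$, then $c_n>c_0$, so some $\Delta c_k$ is positive. Let $q\ge1$. If infinitely many paths have a step with $\Delta c_k>\delta\norm{w_{k+1}}_1$, then any cluster point $r$ of the corresponding $z_k$ has the required property. By \eqref{level}, we may therefore assume that all steps satisfy
\begin{equation}\label{small}
\Delta c_k\le\delta\norm{w_{k+1}}_1,\qquad\Delta\Psi_k\le2\delta\norm{w_{k+1}}_1.
\end{equation}

\emph{Step 1: Normalizing the weights.} Split the times into the intervals
\begin{equation*}
I_p:=\big\{k\mid2^{-p-1}\norm{w_n}_1<\norm{w_k}_1\le2^{-p}\norm{w_n}_1\big\},\qquad p\in\N.
\end{equation*}
By \eqref{small}, the steps from one interval to another raise the level by at most $4\delta\norm{w_n}_1$ in total. Once $\delta\le\eta/8$, the level must therefore rise by more than $\frac\eta42^{-p}\norm{w_n}_1$ between the endpoints of some $I_p$. Restrict the path to this interval and divide by $2^{-p}\norm{w_n}_1$. We now have \eqref{small}, $\frac12<\norm{w_k}_1\le1$ for all $k$, and $\Psi_n-\Psi_0>\eta/4$.

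\emph{Step 2: Separating large and small weights.} For $i=0,\dots,q$, let $k_i$ be the first time at which $\Psi_k\ge\Psi_0+i\eta/(4q)$. We may assume that each $w_{k_i}$ converges as $m\to\infty$. The supports of these $q+1$ limits are nonempty and increase with $i$. Hence two consecutive supports, those for $i$ and $i+1$ say, equal the same set $H\ne\varnothing$.

Put $J':=J\setminus H$, restrict the path to $[k_i,k_{i+1}]$, and again number its times $0,\dots,n$. By \eqref{small}, the level overshoots each threshold by at most $2\delta$. So there is $\alpha>0$, independent of $m$, such that for large $m$ and all $k$,
\begin{equation}\label{sep}
\Psi_k\le\Psi_n,\qquad\Psi_n-\Psi_0\ge\alpha,\qquad\min_{j\in H}w_{k,j}\ge\alpha,\qquad\zeta:=\sum_{j\in J'}w_{n,j}\to0.
\end{equation}

\emph{Step 3: Eliminating the coordinates in $H$.} We may assume that $z_{n,j}\to r_j$ for $j\in H$. Define a $\delta$-path on $J'$ by restricting $z_k$ and $w_k$ to $J'$ and setting
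\begin{equation*}
c_k':=c_k+\sum_{j\in H}\big(r_j\theta_{k,j}-\tfrac12w_{k,j}r_j^2\big).
\end{equation*}
By \eqref{id}, its level is
\begin{equation}\label{newlevel}
\Psi_k'=\Psi_k-\frac12\sum_{j\in H}w_{k,j}(z_{k,j}-r_j)^2.
\end{equation}
Since the weights are nondecreasing,
\begin{equation}\label{newc}
\Delta c_k'\le\Delta c_k+\sum_{j\in H}r_j\Delta\theta_{k,j}\le2\delta.
\end{equation}
Hence $\Delta\Psi_k'\le3\delta$ by \eqref{level}.

From \eqref{sep} and \eqref{newlevel}, we get $\Psi_n-\Psi_n'\to0$ and $\Psi_0'\le\Psi_n-\alpha$. Thus, for large $m$, there is a last time $l$ with $\Psi_l'<\Psi_n'-\zeta$, and $l<n$. For $l\le k\le n$, we have $\Psi_k'\ge\Psi_n'-\zeta-3\delta$, and so
\begin{equation}\label{close}
\frac\alpha2\sum_{j\in H}(z_{k,j}-r_j)^2\le\Psi_k-\Psi_k'\le\Psi_n-\Psi_n'+\zeta+3\delta\to0.
\end{equation}
The new paths, restricted to $[l,n]$, satisfy the hypothesis of the proposition with $\eta=1$. By induction, there are $(r_j)_{j\in J'}$ and times $k\in[l,n-1]$ such that $z_{k,j}\to r_j$ for $j\in J'$ and
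\begin{equation*}
\Delta c_k'+\sum_{j\in J'}r_j\Delta\theta_{k,j}>0.
\end{equation*}
For these times, \eqref{close} gives $z_k\to r$, and \eqref{newc} gives $\Delta c_k+\innp{r,\Delta\theta_k}>0$.
\end{proof}

\begin{theorem}\label{t:main}
Suppose that every batch function $f_B$ is retractive. Then there is a constant $\kappa$, depending only on the batch functions, with the following property. For every $x_0\in X$, every $\gamma>0$, every sampling, and all admissible weights, \eqref{DA} satisfies
\begin{equation}\label{bound}
(\forall k\in\N)\quad\norm{x_k-x_0}_\infty\le\kappa\big(1+\gamma+\norm{x_0}\big).
\end{equation}
\end{theorem}

\begin{proof}
Suppose not. Then there is a sequence of finite runs, each with its own $x_0$, $\gamma$, sampling and weights, along which $\rho:=R_d$ satisfies
\begin{equation*}
\rho\to\infty,\qquad\delta:=\gamma/\rho\to0,\qquad x_0/\rho\to0.
\end{equation*}
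Passing to a subsequence, we may assume that $R_p/\rho$ converges for each $p$. Since $R_0=0$ and $R_d=\rho$, there is $p\ge1$ such that
\begin{equation*}
R_{p-1}/\rho\to0\quad\text{and}\quad R_p/\rho\to a>0.
\end{equation*}
Apply Lemma~\ref{l:rank} to each run with this $p$. By \eqref{W}, the restriction of $(z_k/\rho,w_k,0)$ to any set of coordinates is a $\delta$-path. Its level on $J_k$ at time $k$ is $E_k/\rho^2$.

The set $J_k$ changes at most $d-1$ times. At such a step, \eqref{level}, applied on $J_{k+1}\subseteq J_k$, gives $\Delta E_k/\rho^2\le\delta d\omega$. On the other hand, $E_0=0$ and $E_n\ge\omega R_p^2/2$. So in all but finitely many runs, there is an interval of times on which $J_k$ is a constant set $J$ and over which $E_k/\rho^2$ rises by more than $a^2\omega/(4d)$. On this interval, $\sum_{i\in J}w_{k,i}\le d\omega$. We may assume that $J$ is the same for all runs.

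Proposition~\ref{p:path} now applies with $\eta=a^2/(4d^2)$. Extend the resulting vector $r\in\R^J$ by zeros to a vector in $X$. Along a subsequence, we obtain one time $k$ in each run such that
\begin{equation*}
z_{k,i}/\rho\to r_i\ \text{ for }i\in J,\qquad\text{and}\qquad\innp{g_k,r}<0.
\end{equation*}
In particular, $r\ne0$. For $i\notin J$, Lemma~\ref{l:rank} gives $|z_{k,i}|/\rho\le R_{p-1}/\rho\to0$. Hence $x_k/\rho\to r$, so that $\norm{x_k}\to\infty$ and $x_k/\norm{x_k}\to r/\norm{r}$. Some batch $B$ equals $B_k$ for infinitely many of these runs. This contradicts the retractivity of $f_B$.
\end{proof}

\begin{corollary}
Suppose that each $f_i$ is a sum of functions listed in Lemma~\ref{l:ret}; for instance, let $f_i=\frac12(\innp{a_i,\cdot}-t_i)^2$, or let $f_i=\frac12d_{C_i}^2$ with $C_i$ a nonempty polyhedron. Let $x_0\in X$ and $\gamma>0$. Then the iterates and the subgradients $g_k$ of \eqref{DA} with the weights \eqref{weights} are bounded by constants that depend neither on the sampling nor on $\varepsilon$.
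\end{corollary}

\begin{proof}
Combine Lemma~\ref{l:ret}, Remark~\ref{r:examples} and Theorem~\ref{t:main}, and recall that each $\partial f_B$ is bounded on bounded sets.
\end{proof}

\begin{remark}
For differentiable convex losses, retractivity is also necessary if the conclusion of Theorem~\ref{t:main} is to hold in every orthonormal coordinate system. Suppose that $\norm{y_m}\to\infty$, $y_m/\norm{y_m}\to r$ and $\innp{\nabla f_B(y_m),r}<0$. Take $r$ as the first basis vector, and write $y_m=u_m+t_mr$ with $u_m\perp r$. Then $t_m\to\infty$ and $\norm{u_m}=o(t_m)$. For large $m$, convexity shows that the first partial derivative of $f_B$ is negative on the segment $[u_m,y_m]$; it is therefore bounded away from zero near this segment.

Start at $u_m$ with $\gamma=1$, and always sample $B$. Use constant weights, the first large enough for \eqref{W} near the segment and the others much larger. The iterates then follow the segment until their first coordinate exceeds $t_m$. Thus \eqref{bound} fails for every $\kappa$.
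\end{remark}

\subsection{Remaining questions}\label{s:open}

Theorem~\ref{t:ada} rules out a deterministic bound for \eqref{AG}, but it does not assert divergence with positive probability under random sampling. In Theorem~\ref{t:adam}, we have not determined the smallest dimension in which Adam can blow up. Theorem~\ref{t:main} covers only the retractive part of case \ref{C3}, and its proof gives no value for $\kappa$. It would be useful to estimate $\kappa$ for least squares in terms of the data matrix, and to know whether the theorem extends to the full matrix version of \eqref{DA}.

\end{document}
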